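# Universality of Cost Thresholds and Undecidability of Cooperation in Dynamic Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two self-interested agents track a finite Markov chain through private sensors. At each step, either may pay a cost, the same for both, to send her observation to the other. Ntemos, Pikramenos and Kalouptsidis showed that constrained grim trigger strategies sustain sharing on a unique maximal region of beliefs. We show that this region is a superlevel set of one function, the cost threshold. For rational data, we determine which thresholds bounded away from zero occur along affine families of priors. They are exactly the bounded, upper semicomputable functions whose logarithm is a strict contraction for Hilbert's projective metric. Each is realized by a source for which, above the threshold, no Nash equilibrium contains a transmission. It follows that the sections of maximal regions along such families are exactly the effectively closed sets, and that the critical discount factor can be uncomputable. The existence of an equilibrium with sharing is undecidable, even for irreducible chains, a fixed discount factor and an arbitrarily large gap in the cost. For some sources, sharing is sustainable but not by computable strategies. The sources behind these results have zero entries. For positive transition matrices, we show that the threshold can be computed to any precision, although exact membership in the maximal region remains undecidable.

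## I. Introduction

An agent who pays to pass a measurement to a peer does so because she expects measurements in return. What these will be worth depends on how uncertain she will be, and on whether her peer will still find the exchange worthwhile. A designer of a network of such agents needs to know, from the statistics of the source and the sensors, how expensive communication can be before the exchange stops.

The Dynamic Information Sharing Game (DISG) of Ntemos, Pikramenos and Kalouptsidis [1] makes this question precise. They prove that sharing is impossible over a finite horizon. For the infinite horizon they introduce Constrained Grim Trigger (CGT) strategies, under which the agents share while their common belief remains in a given region. They show that there is a largest region on which this is an equilibrium. They also give an iteration that bounds this region from outside, and sufficient conditions for it to be nonempty.

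This leaves three questions. What can the region look like, and how does it vary with the cost? Can it be computed? Is there a test for the existence of any equilibrium with sharing, of CGT form or not? We answer them for agents with equal costs.

### A. Related work

Rosenberg, Solan and Vieille [2] study patient players who exchange information about a fixed state. Renault and Ziliotto [3] show that the equilibrium payoffs of games with a hidden state need not converge as the discount factor tends to one. Our results concern fixed discount factors. The iteration of [1] resembles that of Abreu, Pearce and Stacchetti [4], and our proof that it converges follows their pattern.

Emptiness of probabilistic automata is undecidable [5]–[8]. Madani, Hanks and Condon [9] deduced that one cannot decide whether the value of a discounted partially observed control problem exceeds a given number. That obstruction concerns exact comparison, since truncating the horizon approximates a discounted value to any precision. Chatterjee, Lurie, Saona and Ziliotto [10] show that even the long-run value of a zero-sum hidden game can be approximated under an effective Doeblin condition, which asks that the belief be nearly reset with positive probability. We show that discounting and resets together do not make the cost threshold approximable within any factor. Our result for positive matrices parallels theirs, and like theirs it uses rounding of beliefs.

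Nachbar and Zame [11] found computable strategies in discounted repeated games that have no computable best response. In our example, every equilibrium with any cooperation is uncomputable. The form of our main theorem is modeled on the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch [12]. Our counters use an idea of Freivalds [13], developed by Condon and Lipton [6]: comparing $\Lambda^v+\Lambda^{-v}$ with a constant detects whether $v=0$.

### B. Contributions

We first show that the maximal region at cost $c$ is $\{\pi:c^*(\pi)\ge c\}$ for a function $c^*$, and that the iteration of [1] decreases to exactly this set.

Our main result, Theorem 1, characterizes $c^*$ for rational data along affine families of priors on which it is bounded away from zero. It must be bounded and computably approximable from above, and its logarithm must be a strict contraction for Hilbert's metric. Conversely, every such function occurs. It can moreover be made the threshold for *all* Nash equilibria, including those in mixed and private strategies. Corollaries 1 and 2 identify the possible sections of the maximal region and give uncomputable critical discount factors.

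Theorem 2 shows that the existence of sharing is undecidable with an arbitrary gap in the cost, and that sharing may require uncomputable strategies. These constructions use sources with zero entries. Theorem 3 treats positive transition matrices.

The constructions make the Bayes filter run a program, with counters stored in likelihood ratios. If the program fails, sharing stops at that point. It then stops one step earlier, and so on back to time zero. Discounting does not weaken this backward effect.

### C. Notation

Information is measured in bits. Distributions are row vectors, $|\mu|$ is the $\ell_1$ norm, and vector inequalities are entrywise. For words, $|u|$ is the length, and $u\succeq w$ (resp. $u\succ w$) means that $w$ is a prefix (resp. proper prefix) of $u$.

The set of positive distributions on $\Theta=\{1,\dots,k\}$, with $k\ge2$, is $\Delta_k^\circ$. Hilbert's projective metric is
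$$d(p,q)=\ln\max_{i,j}\frac{p_iq_j}{p_jq_i}.$$

We write r.e. for recursively enumerable. A continuous function $f$ on $\Delta_k^\circ$ is *upper semicomputable* if the set of rational pairs $(q,a)$ with $f(q)<a$ is r.e. A real number is *lower semicomputable* if the set of rationals below it is r.e. A subset of $\Delta_k^\circ$ is *effectively closed* if its complement is the union of an r.e. family of balls $\{p:e^{d(p,q)}<\rho\}$ with $q$ and $\rho>1$ rational.

## II. The Information Sharing Game

We recall the model of [1].

**Source and sensors.** A Markov chain $X_t$, $t\ge0$, on a finite set $\mathcal X$ has transition matrix $P$ and prior $\pi$. Agent $n\in\{1,2\}$ observes $Y^n_t$, drawn from $B^n(X_t,\cdot)$ on a finite alphabet. Given the states, all observations are independent. The other agent is denoted by $-n$.

We call $(P,B^1,B^2)$ a *source*, and call it *rational* if its entries are rational. A *rational family of priors* is a map $\pi_p=\sum_\theta p_\theta\pi^\theta$, $p\in\Delta_k^\circ$, where $\pi^1,\dots,\pi^k$ are rational distributions on $\mathcal X$.

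**Actions and rewards.** Before seeing $Y_t^n$, agent $n$ chooses $A^n_t\in\{0,1\}$ as a possibly random function of her history $i^n_t$. The other agent receives $Z^n_t=Y^n_t$ if $A^n_t=1$, and a blank otherwise. With cost $c>0$ and discount factor $\delta\in(0,1)$, agent $n$ maximizes
$$\mathbb E\sum_{t\ge0}\delta^t\Big[I(X_t;Z^{-n}_t\mid Y^n_t,i^n_t)-cA^n_t\Big].$$

An equilibrium is *silent* if almost surely nobody ever transmits. We prove impossibility for Nash equilibria, which include perfect Bayesian equilibria. A strategy is *computable* if an algorithm, given a history, returns its transmission probability to any requested precision.

**Equilibrium regions.** The CGT strategy with region $C$ transmits when both agents have always transmitted and the belief about the current state lies in $C$. Put $r^n(\pi)=I(X;Y^{-n}\mid Y^n)$ for $X\sim\pi$. Let $\pi'$ be the next belief when both observations are shared. By [1], the value of a best reply to this strategy satisfies
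$$V^n_C(\pi)=\mathbf 1_{\{\pi\in C\}}\Big(r^n(\pi)+\max\{0,\ \delta\,\mathbb E_\pi V^n_C(\pi')-c\}\Big).\tag{1}$$
Transmitting is optimal on
$$O^n(C)=\{\pi\in C:\ \delta\,\mathbb E_\pi V^n_C(\pi')\ge c\}.$$

If $O^1(C)=O^2(C)=C$, then $C$ is an *equilibrium region*, and the two CGT strategies form an equilibrium. The largest such region is $\Pi^*(c)$. The Iterative Refinement Algorithm (ItRA) of [1] starts from the whole simplex and applies $O^1$ and $O^2$ alternately. Its iterates decrease and contain $\Pi^*(c)$ [1, Proposition 3].

## III. Cost Thresholds

For a pair of observations $y=(y^1,y^2)$, let
$$M_y(x,x')=B^1(x,y^1)B^2(x,y^2)P(x,x').$$
For a word $u$ of such pairs, let $M_u$ be the corresponding product. The word has probability $|\pi M_u|$, and the belief after it is proportional to $\pi M_u$.

The gain $r^n=H(Y^{-n}\mid Y^n)-H(Y^{-n}\mid X)$ is continuous and concave in $\pi$. Extend it homogeneously to nonnegative vectors. With $L=\log_2|\mathcal X|$, we then have
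$$0\le r^n(\mu)\le L|\mu|,\qquad r^n(\mu+\mu')\ge r^n(\mu)+r^n(\mu').\tag{2}$$

A *plan* is a nonempty prefix-closed set $T$ of words. It tells the agents to transmit while the shared word lies in $T$ and nobody has deviated. For $w\in T$, put
$$G^n_w(\pi)=\sum_{u\in T,\ u\succ w}\delta^{|u|}r^n(\pi M_u),\qquad K_w(\pi)=\sum_{u\in T,\ u\succeq w}\delta^{|u|}|\pi M_u|.$$

**Definition 1.** A plan is *sustainable* at $(\pi,c)$ if $G^n_w(\pi)\ge cK_w(\pi)$ for all $w\in T$ and both $n$. The *cost threshold* $c^*(\pi)$ is the supremum of the $c\ge0$ at which some plan is sustainable.

The inequality says that agent $n$ does not gain by stopping at $w$. By (2), $c^*\le L$. All proofs are in the Appendix.

**Lemma 1.** *The following hold for every source.*

1. *The supremum in Definition 1 is attained, and $\Pi^*(c)=\{\pi:c^*(\pi)\ge c\}$.*
2. *If the source and $\delta$ are rational, then the set of rational pairs $(\pi,a)$ with $c^*(\pi)<a$ is r.e.*
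3. *The intersection of the iterates of ItRA is $\Pi^*(c)$.*

Equilibrium values can jump at the boundary of a region. The threshold is much more regular.

**Lemma 2.** *For every source and every $m>0$ there is $\kappa\in[1/2,1)$ with the following property. If $c^*(\pi)\ge m$ and a multiple of $\tilde\pi$ lies between $\pi$ and $(1+\eta)\pi$, then*
$$c^*(\tilde\pi)\ge\frac{c^*(\pi)}{1+\kappa\eta}.$$

## IV. Sources That Run Programs

### A. Programs

A *program* is a finite flowchart with finitely many counters, initially zero. It may increase a counter, branch on whether a counter is zero (decreasing it if not), or halt. These instructions suffice for every computation [14].

A run also carries a distribution $\nu$ on $\Theta$. It starts at $p$ and does not affect the flow of control. We allow three further instructions.

- $\mathrm{choose}$ continues with either of two successors.
- $\mathrm{tilt}(S,\lambda)$, with $S\subseteq\Theta$ and $\lambda\in\{1/2,1/3\}$, multiplies $\nu_\theta$ by $\lambda$ for $\theta\in S$ and renormalizes.
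- $\mathrm{test}(i,\mathsf x)$, with $i\in\Theta$, sets the counter $\mathsf x$ to zero. The old value $N$ of $\mathsf x$ is the *length* of the test, and the current $\nu_i$ is its *level*.

In the game, a test will be a stretch of time during which the value of information is proportional to its level.

Fix a program, an integer $R\ge1$ and a rational $m>0$. Put $b=6R$, choose $\varepsilon=2^{-\ell}\le1/4$ with $8b\varepsilon<m$, and put $\Lambda=\varepsilon^{-2}$.

### B. Counters as likelihood ratios

Add two auxiliary counters $\mathsf z,\mathsf z'$. A hidden vector $\xi$ has a coordinate $\theta\in\Theta$ and, for each counter $\mathsf x$, a coordinate $\sigma_{\mathsf x}\in\{+,0,-\}$. Initially the coordinates are independent, $\theta\sim p$, and each $\sigma_{\mathsf x}$ has law proportional to $(\varepsilon,1,\varepsilon)$.

A walk moves on a finite directed graph. From its current vertex it takes an outgoing edge $e$ with probability $Q(e\mid\xi)$, given in the table.

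| Type of edge | $Q(e\mid\xi)$ |
|---|---|
| One of the two edges of a *fork* | $1/4$ |
| *Weight* $\lambda$ on a set $S$ of values of one coordinate | $\lambda/2$ on $S$, and $1/2$ off $S$ |
| *Check* of a set $S$ of values of one coordinate | $1/2$ on $S$, and $\varepsilon/2$ off $S$ |
| *Mix* of $\sigma_{\mathsf x}$ | $1/2$ |

Vertices other than forks have at most one outgoing edge. With the remaining probability, which is at least $1/2$, the walk dies and emits $\dagger$ forever. The vector $\xi$ changes only after a mix edge, which replaces a nonzero $\sigma_{\mathsf x}$ by a uniform sign.

We use four chains of edges acting on $\sigma_{\mathsf x}$. All their weights are $1/2$.

- $\mathrm{inc}(\mathsf x)$ consists of $2\ell$ weights on $\{0,-\}$ and $2\ell$ weights on $\{-\}$.
- $\mathrm{dec}(\mathsf x)$ is the same with $+$ and $-$ exchanged.
- $\mathrm{guard}(\mathsf x)$ is a check of $\{+,0\}$ followed by $\ell$ weights on $\{+,0\}$.
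- $\mathrm{zero}(\mathsf x)$ is a check of $\{0\}$, then $\ell$ weights on $\{0\}$, then a mix.

Along a path, the *value* of $\mathsf x$ is the number of its increments minus the number of its decrements since the last $\mathrm{zero}(\mathsf x)$, or since the start if there was none. It may be negative.

The block $\mathrm{Loop}(\mathsf x,\mathsf y;\text{updates})$ begins with a fork. One side performs the updates using inc and dec, executes $\mathrm{guard}(\mathsf y)$, and returns to the fork. The other side executes $\mathrm{zero}(\mathsf x)$ and leaves. In all our loops, the updates lower each of $\mathsf x$ and $\mathsf y$ by one.

The graph is obtained by translating the program.

- An increase becomes $\mathrm{inc}(\mathsf x)$.
- A branch becomes a fork, followed by $\mathrm{zero}(\mathsf x)$ on one side and $\mathrm{dec}(\mathsf x)$ on the other.
- A halt becomes a vertex without outgoing edges, a choice becomes a fork, and a tilt becomes a weight edge on $\theta$.
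- $\mathrm{test}(i,\mathsf x)$ becomes the three consecutive blocks
$$\begin{aligned}&\mathrm{Loop}(\mathsf x,\mathsf x;\ \mathsf x-1,\ \mathsf z+1,\ \mathsf z'+2),\\&\mathrm{Loop}(\mathsf z,\mathsf z';\ \mathsf z-1,\ \mathsf z'-1),\\&\mathrm{Loop}(\mathsf z',\mathsf z';\ \mathsf z'-1).\end{aligned}$$
The cycle of the second block is called an *$i$-cycle*.

Between any two consecutive instructions we insert an *audit*. For every counter $\mathsf x\ne\mathsf z$ in turn, it runs $\mathrm{Loop}(\mathsf x,\mathsf x;\mathsf x-1,\mathsf z+1)$ and then $\mathrm{Loop}(\mathsf z,\mathsf z;\mathsf z-1,\mathsf x+1)$.

Paths begin at the initial vertex. An infinite path is *proper* if it leaves every loop it enters, and executes $\mathrm{zero}(\mathsf x)$ only when $\mathsf x$ has value $0$. If a finite path $h$ ends just before a check of $S$, the *pass probability* is the probability of $S$ given $h$. We call $h$ a *barrier* if this probability is at most $2\varepsilon$.

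**Lemma 3.** *Given any finite path, the coordinates of $\xi$ are independent. Moreover:*

1. *The proper paths are the translations of the infinite runs, and along them the conditional law of $\theta$ is $\nu$. On a proper path, a block $\mathrm{Loop}(\mathsf x,\mathsf y;\cdot)$ entered with $\mathsf x=N$ makes exactly $N$ rounds.*
2. *Every infinite path that is not proper has infinitely many barriers among its prefixes.*
3. *On a proper path every pass probability is at least $1/2$. In the $i$-cycle of a test of length $N$, it is at least $1-2^{-N}$.*

### C. The source

Define $g(e,\xi)=R$, with two exceptions. It is $0$ if $e$ checks a set that does not contain the relevant coordinate of $\xi$. It is also $0$ if $e$ lies on an $i$-cycle and $\theta\ne i$. Whenever $g(e,\xi)>0$ we have $Q(e\mid\xi)\ge1/6$, so $g\le bQ$.

The state is
$$X_t=(\xi_t,E_t,F_t,U^1_t,U^2_t).$$
Here $E_t$ is the edge taken at time $t$, or $\dagger$, and $\xi_t$ is the hidden vector before that edge. The $U^n_t$ are fresh independent uniform $b$-bit strings. The bit $F_0$ equals $1$. The bit $F_{t+1}$ is drawn, independently of the other new coordinates, with
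$$\mathbb P(F_{t+1}=1\mid X_t)=\frac{g(E_t,\xi_t)}{b\,Q(E_t\mid\xi_t)},$$
and it is $0$ if $E_t=\dagger$.

Agent $n$ observes $Y^n_t=(E_t,W^n_t)$. If $F_t=1$ then $W^n_t=U^n_t$. Otherwise $W^n_t$ is an independent uniform string. This defines a rational source and a rational family of priors $\pi_p$.

Given the whole process $(\xi,E,F)$, the strings $W^n_t$ are independent and uniform. They are therefore independent of that process. Given $h=E_{0:t-1}$, the state and observations at time $t$ are independent of the earlier observed strings and of the actions up to time $t$. Thus the belief depends only on $h$, and under any strategies
$$I(X_t;Z^{-n}_t\mid Y^n_t,i^n_t)=r(h)\,\mathbb P(A^{-n}_t=1\mid i^n_t),\qquad r(h):=b\,\mathbb P(F_t=1\mid h).\tag{3}$$
Indeed, $W^{-n}_t$ has entropy $b$ given $Y^n_t$ and $h$, and entropy $b\,\mathbb P(F_t=0\mid h)$ when $X_t$ is also given.

Write $Q(e\mid h)$ for the conditional probability that the next symbol is $e$. For every edge $e$ that continues $h$, Bayes' rule gives
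$$Q(e\mid h)\,r(he)=\mathbb E[g(e,\xi_t)\mid h].\tag{4}$$

### D. Equilibria

Fix a Nash equilibrium. A *record* lists the past symbols, actions and transmitted strings. Let $s(h)$ be the largest sum of the two continuation payoffs, over records that have positive probability and symbol sequence $h$. Put
$$\hat s(h)=\delta\sum_eQ(e\mid h)\,s(he),$$
where the sum includes $\dagger$. We call $h$ *live* if $\hat s(h)\ge c$.

**Lemma 4.** *For every $h$ of positive probability,*
$$0\le s(h)\le\max\{r(h)/c,\,1\}\,\hat s(h).\tag{5}$$
*If a transmission occurs at $h$ with positive probability, then $h$ is live. If $h$ is live, then so is some $he$.*

These lemmas tie the equilibria of the game to the runs of the program.

**Proposition 1.** *The source and the priors $\pi_p$ can be computed from the program, $R$ and $m$. For all $p\in\Delta_k^\circ$, $\delta\in(0,1)$ and $c>0$:*

1. *If $c\le\delta R/2$ and some infinite run satisfies $\delta R\nu_i(1-2^{-N})\ge c$ at each of its tests, then $\pi_p\in\Pi^*(c)$.*
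2. *Suppose that $c\ge\delta m$ and some Nash equilibrium with prior $\pi_p$ is not silent. Then there is an infinite run on which, for each $\beta<1$, the tests with $\delta R\nu_i\le\beta c$ have bounded length.*
3. *If, in part 2, the point $p$ is rational and the equilibrium strategies are computable, then the program has a computable infinite run.*

## V. Universality and Undecidability

### A. The possible thresholds and regions

**Theorem 1.** *Let $f:\Delta_k^\circ\to(0,\infty)$ satisfy $\inf f>0$. The following are equivalent.*

1. *For some rational source, rational family of priors and rational $\delta\in(0,1)$, we have $c^*(\pi_p)=\delta f(p)$ for all $p$.*
2. *The function $f$ is bounded and upper semicomputable, and there is $\kappa<1$ such that*
$$|\ln f(p)-\ln f(q)|\le\kappa\,d(p,q)\qquad\text{for all }p,q.$$
3. *There are a rational source and a rational family of priors such that, for all $\delta\in(0,1)$, $c>0$ and $p$:*
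   - *if $c\le\delta f(p)$, then $\pi_p\in\Pi^*(c)$;*
   - *if $c>\delta f(p)$, then every Nash equilibrium with prior $\pi_p$ is silent.*

The source in part 3 has many more than $k$ states, so the priors $\pi_p$ form a section of its belief simplex. On such sections, the maximal region can be as irregular as semicomputability permits.

**Corollary 1.** *Fix rationals $\delta\in(0,1)$ and $c>0$. A set $\mathcal Z\subseteq\Delta_k^\circ$ equals $\{p:\pi_p\in\Pi^*(c)\}$ for some rational source and rational family of priors if and only if it is effectively closed. The source can be chosen so that all Nash equilibria are silent for $p\notin\mathcal Z$.*

For instance, the priors on a segment from which sharing is possible can form a Cantor set.

**Corollary 2.** *For every lower semicomputable $\Omega\in(0,1)$ there are a rational source and a rational prior such that, at cost $c=1$, a nonsilent Nash equilibrium exists if and only if $\delta\ge\Omega$.*

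One may take for $\Omega$ Chaitin's halting probability [15], which is not computable.

### B. Limits of computation

**Theorem 2.**

1. *Fix rationals $\delta\in(0,1)$ and $0<c_0<c_1$. No algorithm, given a rational source and a rational prior $\pi$, distinguishes the following cases:*
   - *$\pi\in\Pi^*(c_1)$;*
   - *at every cost $c\ge c_0$, all Nash equilibria are silent.*

   *This remains true for irreducible aperiodic chains in which, at every step, a commonly observed event of probability at least $1/2$ resets the belief to a fixed value.*
2. *For all rationals $0<m<\bar m$ there are a rational source and a rational prior $\pi$ such that, whenever $m\le c/\delta\le\bar m$, we have $\pi\in\Pi^*(c)$ but every Nash equilibrium in computable strategies is silent.*

By part 1, no algorithm approximates the cost threshold, or the best equilibrium payoff, within any fixed factor for all rational sources. ItRA eventually discards every belief outside $\Pi^*(c)$, by Lemma 1. No algorithm can likewise certify all the beliefs inside.

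### C. Positive transition matrices

A positive transition matrix makes the filter forget along every sequence of observations, so likelihood ratios cannot store counters as they do above. The experiments of [1] belong to this case.

**Theorem 3.** *Fix a rational $\delta\in(0,1)$. Consider rational sources in which all entries of $P$ are positive, together with rational priors.*

1. *There is an algorithm that computes $c^*(\pi)$ to any precision. At every cost $c<c^*(\pi)$, some plan recognized by a finite automaton is sustainable.*
2. *Whether $\pi\in\Pi^*(c)$ is undecidable, even for $c=\delta$.*

## VI. Conclusion

For equal costs and rational data, we identified the CGT cost thresholds that occur along affine families of priors and stay away from zero. We also identified the corresponding sections of the maximal equilibrium region. Each such threshold can be made binding for all Nash equilibria. A computable criterion for information sharing must therefore restrict the source, and irreducibility with frequent resets is not enough. A positive transition matrix is enough to approximate the CGT threshold and to approach it with finite memory.

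Our sources are large and specially designed. We do not know whether membership in the maximal region is decidable for two-state sources. We also do not know whether, for positive matrices, the largest cost compatible with an arbitrary nonsilent Nash equilibrium is computable.

## Appendix

### Proof of Lemma 1

Let $c_N(\pi)$ be the maximum, over the finitely many plans whose words have length at most $N$, of
$$\min_{n}\ \min_{w\in T:\ \pi M_w\ne0}\ \frac{G^n_w(\pi)+L\delta^{N+1}/(1-\delta)}{K_w(\pi)}.$$
Truncating a plan at length $N$ does not raise $K_w$, and lowers $G^n_w$ by at most $L\delta^{N+1}/(1-\delta)$. Hence $c^*\le c_N$.

Choose a maximizing plan for each $N$. A subsequence of these plans converges word by word to a plan $T$. By dominated convergence, $T$ is sustainable at cost $\inf_Nc_N(\pi)$. Thus $c^*=\inf_Nc_N$, and the supremum is attained. For rational data $c_N(\pi)$ is computable from $N$ and $\pi$, which proves part 2.

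Let $D=\{c^*\ge c\}$, and let $T$ be sustainable at $(\pi,c)$. If $w\in T$ has positive probability, then $\{u:wu\in T\}$ is sustainable at the belief after $w$. That belief therefore lies in $D$. Against the CGT strategy with region $D$, agent $n$ can follow $T$. Hence
$$\delta\,\mathbb E_\pi V^n_D(\pi')-c\ \ge\ G^n_\emptyset(\pi)-cK_\emptyset(\pi)\ \ge\ 0,$$
and $D$ is an equilibrium region.

Conversely, let $\pi$ lie in an equilibrium region $C$. Let $T$ consist of the words of positive probability along which the belief stays in $C$. Transmitting is optimal throughout $C$. If $\mu$ is the belief after $w\in T$, it follows that
$$G^n_w(\pi)-cK_w(\pi)=\delta^{|w|}\,|\pi M_w|\,\big(\delta\,\mathbb E_\mu V^n_C(\mu')-c\big)\ge0.$$
So $C\subseteq D$, which proves part 1.

Let $C_0\supseteq C_1\supseteq\cdots$ result from applying $O^1$ and $O^2$ alternately, and let $C_\infty$ be their intersection. Only finitely many beliefs are reachable from a given belief in $N$ steps. On these, $C_j$ agrees with $C_\infty$ for large $j$. By discounting, $V^n_{C_j}\to V^n_{C_\infty}$ pointwise. For $\pi\in C_\infty$ and each $n$, the inequality $\delta\,\mathbb E_\pi V^n_{C_j}(\pi')\ge c$ holds for infinitely many $j$, so it holds in the limit. Thus $C_\infty$ is an equilibrium region. It contains $\Pi^*(c)$, so the two are equal. ∎

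### Proof of Lemma 2

The functions $r^n$ are homogeneous, and they are bounded and uniformly continuous on $\{\mu\ge0:|\mu|\le1\}$. Hence there is $L'>0$ such that
$$r^n(\mu)-r^n(\mu')\le\frac m4|\mu|+L'|\mu-\mu'|\qquad\text{whenever }0\le\mu'\le\mu.\tag{6}$$
Put $\kappa=\max\{1/2,\ 1-m/(4L')\}$.

Let $c=c^*(\pi)$ and take a plan sustainable at $(\pi,c)$. Sustainability is invariant under scaling of the prior, so we may write $\tilde\pi=\pi+\eta\mu$ with $0\le\mu\le\pi$. Fix $n$ and $w$, and abbreviate $G=G^n_w$ and $K=K_w$. The function $K$ is linear, and (2) gives $G(\tilde\pi)\ge G(\pi)+\eta G(\mu)$.

If $K(\mu)\le\kappa K(\pi)$, then
$$G(\tilde\pi)\ge cK(\pi)\ge\frac{c}{1+\kappa\eta}K(\tilde\pi).$$

Otherwise $K(\pi-\mu)\le(1-\kappa)K(\pi)$. Summing (6) over the words in $G$ gives
$$G(\pi)-G(\mu)\le\frac m4K(\pi)+L'K(\pi-\mu)\le\frac c2K(\pi).$$
So $G(\mu)\ge cK(\pi)/2$, and
$$G(\tilde\pi)\ge c\,\frac{1+\eta/2}{1+\eta}K(\tilde\pi)\ge\frac{c}{1+\eta/2}K(\tilde\pi)\ge\frac{c}{1+\kappa\eta}K(\tilde\pi).$$
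The same plan is therefore sustainable at $\tilde\pi$ with cost $c/(1+\kappa\eta)$. ∎

### Proof of Lemma 3

Each edge multiplies the conditional law of $\xi$ by a function of one coordinate, or resamples one coordinate. So the coordinates remain independent. The law of $\theta$ changes only at tilts, and it changes as $\nu$ does.

We claim that, between the chains of edges acting on $\sigma_{\mathsf x}$, its law is proportional to
$$(\Gamma\Lambda^{v},\ 1,\ \Gamma\Lambda^{-v}),\tag{7}$$
where $v$ is the value of $\mathsf x$ and $\Gamma\ge\varepsilon$. Initially $v=0$ and $\Gamma=\varepsilon$. The chain inc multiplies the law by $(1,\Lambda^{-1},\Lambda^{-2})$, which raises $v$ by one. The chain dec lowers it by one. In guard and zero, the check and the $\ell$ weights together multiply all three entries by the same number. The final mix in zero sets $v=0$ and replaces $\Gamma$ by
$$\Gamma\,\frac{\Lambda^v+\Lambda^{-v}}2,$$
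where $v$ is the old value. This proves the claim.

Thus $\Gamma$ never decreases. It stays equal to $\varepsilon$ while $\mathrm{zero}(\mathsf x)$ is executed only at value $0$. After one execution at another value, $\Gamma\ge\varepsilon\Lambda/2=1/(2\varepsilon)$ forever.

*Part 1.* A proper path leaves $\mathrm{Loop}(\mathsf x,\mathsf y;\cdot)$ with $\mathsf x=0$. If it entered with $\mathsf x=N$, then $N\ge0$ and it made $N$ rounds. Hence an audit entered with $\mathsf z=0$ can be completed properly exactly when all values are nonnegative, and it then restores them. The three loops of a test set $\mathsf x=0$ and restore $\mathsf z=\mathsf z'=0$.

At a branch, the side with $\mathrm{zero}(\mathsf x)$ requires $\mathsf x=0$. The side with $\mathrm{dec}(\mathsf x)$ requires $\mathsf x\ge1$, because an audit follows. Induction over the instructions gives the correspondence with runs.

*Part 2.* Suppose that the path stays in a loop forever. The guarded counter is then eventually negative. At every later guard, (7) bounds the pass probability by
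$$\Lambda^{-2}+\frac1{\Gamma\Lambda}\le2\varepsilon.$$
If instead the path leaves every loop, then it executes some $\mathrm{zero}(\mathsf x)$ at a nonzero value, and it passes infinitely many audits. Each later audit contains $\mathrm{zero}(\mathsf x)$, whose pass probability is at most $1/(2\Gamma)\le\varepsilon$.

*Part 3.* On a proper path, $\Gamma=\varepsilon$ for every counter. Each zero has pass probability $1/(1+2\varepsilon)\ge1/2$. Each guard is executed at a value $v\ge0$ and has pass probability at least $1-\varepsilon\Lambda^{-v}$. In the $i$-cycle of a test of length $N$, the guarded counter $\mathsf z'$ has value at least $N$. ∎

### Proof of Lemma 4

By (3), agent $n$ maximizes the expected discounted sum of $r(h)A^{-n}_t-cA^n_t$. The probability of a joint history is a product of three factors: one for the symbols, and one for each agent's strings and actions. Given a record $\omega$, the unsent strings of the two agents are therefore independent of each other and of the process $(\xi,E,F)$.

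Consequently, an agent's continuation problem depends on her history only through $\omega$. Let $J^n(\omega)$ be its optimal value. It is nonnegative, since she can remain silent. In a Nash equilibrium it is attained at each of her histories of positive probability.

Let $\omega$ have positive probability and symbol sequence $h$, and let $\omega'$ be the next record. Suppose that agent $n$ transmits at $\omega$ with positive probability. Falling silent forever would save $c$, preserve her current gain, and leave her a nonnegative future payoff. Hence
$$c\le\delta\,\mathbb E[J^n(\omega')\mid\omega,\ A^n_t=1].\tag{8}$$
The next symbol $e$ has law $Q(\cdot\mid h)$ whatever the actions are, and $J^n(\omega')\le s(he)$. So (8) shows that $h$ is live.

Put $J=J^1+J^2$, and let $\alpha$ be the expected number of transmissions at $\omega$. Multiply (8) by the probability that agent $n$ transmits, and sum over $n$. Since $J^n\ge0$, this gives
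$$c\alpha\le\delta\,\mathbb E[J(\omega')\mid\omega]\le\hat s(h).$$
On the other hand,
$$J(\omega)=(r(h)-c)\,\alpha+\delta\,\mathbb E[J(\omega')\mid\omega].$$
These two relations imply (5).

If $h$ is not live, then $\alpha=0$ for every such $\omega$, so $s(h)\le\hat s(h)<c$. If $h$ is live, then some $he$ has $s(he)\ge c$, and this $he$ must be live. ∎

### Proof of Proposition 1

The construction is explicit, so it is computable.

*Part 1.* Take the proper path of the given run, and let $he$ be a prefix of it. By (4) and Lemma 3, the product $Q(e\mid h)r(he)$ is at least $R/2$ outside the $i$-cycles. Inside an $i$-cycle it is at least $R\nu_i(1-2^{-N})$. In both cases it is at least $c/\delta$.

Let $C$ be the set of beliefs at the prefixes of this path. By (1), $V^n_C\ge r^n$ on $C$, and $V^n_C\ge0$ everywhere. At the belief after $h$ we therefore have
$$\delta\,\mathbb E V^n_C(\pi')\ge\delta\,Q(e\mid h)\,r(he)\ge c.$$
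So $C$ is an equilibrium region containing $\pi_p$.

*Part 2.* Each agent gains at most $b$ per step, gains vanish after $\dagger$, and the walk survives each step with probability at most $1/2$. So $s\le4b$, and $s=0$ after $\dagger$. At a barrier the walk survives with probability at most $2\varepsilon$, so
$$\hat s\le8\delta b\varepsilon<\delta m\le c.$$
Hence neither barriers nor sequences containing $\dagger$ are live.

By Lemma 4, any $h$ at which a transmission has positive probability extends to an infinite sequence whose prefixes are live from $h$ on. This sequence is a path with finitely many barriers. By Lemma 3 it is proper. In particular, transmissions occur only at prefixes of proper paths, and $s=0$ at every other sequence.

Since the equilibrium is not silent, there is a proper path that is eventually live. Consider a test on it that begins in the live part and has $\delta R\nu_i\le\beta c$. Let $he$ be a prefix with $e$ in the $i$-cycle of this test. The number of rounds is forced, so $he$ is the only one-symbol extension of $h$ that lies on a proper path. By (5) and (4),
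$$\begin{aligned}\hat s(h)&=\delta\,Q(e\mid h)\,s(he)\\&\le\max\{\delta R\nu_i/c,\ \delta Q(e\mid h)\}\,\hat s(he)\\&\le\max\{\beta,1/2\}\,\hat s(he).\end{aligned}$$
A test of length $N$ contains at least $N$ consecutive steps of this kind. Therefore
$$c\le4b\,\max\{\beta,1/2\}^N,$$
which bounds $N$. Only finitely many tests begin before the live part.

*Part 3.* Let $\mathcal H$ be the nonempty set of sequences at which a transmission has positive probability. These probabilities are computable, so $\mathcal H$ is r.e. Every $h\in\mathcal H$ has a strict extension in $\mathcal H$, because $\hat s(h)>0$. Repeated search gives a computable infinite path, all of whose prefixes lie on proper paths. It executes no incorrect zero. It also leaves each loop, since the number of rounds is fixed on entry. So it is proper, and its run is computable. ∎

### Proof of Theorem 1

*Part 3 implies part 1.* If $\pi_p\in\Pi^*(c)$, then the CGT strategies form a nonsilent equilibrium. So $\pi_p\in\Pi^*(c)$ exactly when $c\le\delta f(p)$. Apply Lemma 1 with any rational $\delta$.

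*Part 1 implies part 2.* We have $f\le L/\delta$, and Lemma 1 gives semicomputability. A multiple of $q$ lies between $p$ and $e^{d(p,q)}p$, and the same relation holds between $\pi_q$ and $\pi_p$. Lemma 2, with $m=\delta\inf f$, gives
$$f(p)\le\big(1+\kappa(e^{d(p,q)}-1)\big)f(q).$$
Apply this to consecutive points among those proportional to $(p_\theta^{1-j/N}q_\theta^{j/N})_\theta$, $j=0,\dots,N$. Consecutive points are at distance $d(p,q)/N$. Letting $N\to\infty$ gives $\ln f(p)-\ln f(q)\le\kappa\,d(p,q)$. Exchanging $p$ and $q$ gives the other inequality.

*Part 2 implies part 3.* We may assume $\kappa>0$. Choose rationals with $0<m\le f\le\bar m$. Put
$$D_0=(2\bar m/m)^{1/\kappa},\qquad\alpha_0=\frac{D_0^{1-\kappa}-1}{D_0-1}\in(0,1),$$
and take an integer $R\ge6k\bar m/\alpha_0$.

Since $f$ is upper semicomputable, there is a computable sequence that lists exactly the rational pairs $(q,a)$ with $f(q)<a\le2\bar m$, each infinitely often. The program works in stages $N=1,2,\dots$. At stage $N$ it takes the $N$th pair $(q,a)$ and does the following.

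1. It chooses, nondeterministically, distinct $i,j\in\Theta$.
2. It finds weights $\gamma_\theta\in\{2^s3^t:s,t\in\mathbb Z\}$ such that the distribution $\tilde q\propto(\gamma_\theta q_\theta)_\theta$ satisfies
$$a(1+1/N)<R\tilde q_\theta<a(1+2/N)\qquad\text{for all }\theta\ne j.\tag{9}$$
3. It applies these weights by tilts, so that $\nu\propto(\gamma_\theta p_\theta)_\theta$.
4. It runs a test of $i$ with length $N$, and then undoes the tilts.

The upper bounds in (9) force
$$1-\tilde q_j\le6k\bar m/R\le\alpha_0<1.\tag{10}$$
So (9) defines a nonempty open set of weights. The numbers $2^s3^t$ are dense in $(0,\infty)$, and hence the search in step 2 ends. Steps 3 and 4 are possible because $\mathrm{tilt}(\Theta\setminus S,\lambda)$ inverts $\mathrm{tilt}(S,\lambda)$. Every run passes through all stages, and $\nu=p$ between stages.

Apply Proposition 1 to this program, with the above $R$ and $m$.

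Suppose first that $c\le\delta f(p)$. Then $c\le\delta R/2$. At each stage, choose $i$ to maximize $p_\theta/q_\theta$ and $j\ne i$ to minimize it. Put $D=e^{d(p,q)}$. The numbers $(p_\theta/q_\theta)/(p_j/q_j)$ lie in $[1,D]$, and they equal $1$ at $j$ and $D$ at $i$. By (10),
$$\nu_i\ge\tilde q_i\,\varphi(D),\qquad\text{where }\varphi(D)=\frac{D}{1+\alpha_0(D-1)}.$$
Since $(1+1/N)(1-2^{-N})\ge1$, inequality (9) gives
$$R\nu_i(1-2^{-N})\ge a\,\varphi(D).$$

On $[1,D_0]$, the concave function $D^{1-\kappa}$ lies above its chord $1+\alpha_0(D-1)$. There $\varphi(D)\ge D^\kappa$, and so
$$a\varphi(D)\ge f(q)D^\kappa\ge f(p).$$
For $D>D_0$, the function $\varphi$ is increasing, so $a\varphi(D)\ge mD_0^\kappa=2\bar m\ge f(p)$. Every test of this run thus meets the condition of Proposition 1, part 1. Hence $\pi_p\in\Pi^*(c)$.

Suppose next that $c>\delta f(p)$. Then $c\ge\delta m$. By continuity of $f$, there are a listed pair $(q,a)$ and a number $\beta<1$ with $\delta a\,e^{d(p,q)}<\beta c$. At every stage that uses this pair, and for every choice of $i$ and $j$,
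$$\delta R\nu_i\le\delta R\,\tilde q_i\,e^{d(p,q)}\le\delta a\,e^{d(p,q)}(1+2/N).$$
For large $N$ this is at most $\beta c$. Every infinite run therefore contains arbitrarily long tests with $\delta R\nu_i\le\beta c$. By Proposition 1, part 2, every Nash equilibrium is silent. ∎

### Proof of Corollaries 1 and 2

Suppose that the complement of $\mathcal Z$ is the union of an r.e. family of balls with centers $q_j$ and parameters $\rho_j$. Put
$$f(p)=\frac c\delta\,\min\Big\{1,\ \inf_j\max\Big\{\tfrac12,\ \big(e^{d(p,q_j)}/\rho_j\big)^{1/2}\Big\}\Big\}.$$
This function is bounded away from zero and satisfies part 2 of Theorem 1 with $\kappa=1/2$. Moreover, $\delta f(p)\ge c$ exactly on $\mathcal Z$. Part 3 of the theorem gives the required source.

Conversely, Lemma 2 implies $c^*(\pi_p)\le e^{d(p,q)}c^*(\pi_q)$ for all $p$ and $q$. So $\{p:c^*(\pi_p)<c\}$ is the union of the balls $\{p:e^{d(p,q)}<c/a\}$ over rational $(q,a)$ with $c^*(\pi_q)<a<c$. By Lemma 1 this family is r.e. This proves Corollary 1.

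For Corollary 2, apply Theorem 1 to the constant function $1/\Omega$ and take any rational $p$. ∎

### Proof of Theorem 2

Throughout, $k=2$, $p$ is uniform, and $\pi=\pi_p$.

*Part 1.* Take a deterministic program without tests, $m=c_0/\delta$ and $R\ge2c_1/\delta$. By Proposition 1, the first case holds if the program runs forever, and the second holds if it halts. Halting is undecidable [14].

To make the chain irreducible, change what follows $\dagger$. The vector $\xi$ is redrawn from its initial law, $F=0$, and the strings are fresh. The next symbol is $\dagger$ with probability $1-\varepsilon$, and a new symbol $*$ with probability $\varepsilon$. After $*$, the next state is drawn from $\pi$. Delete the states that cannot be reached from $\pi$.

The resulting chain is irreducible. It has a state with a self-loop, so it is aperiodic. At each step $\dagger$ has probability at least $1/2$, and it is followed by a fixed belief.

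The proofs of Lemma 4 and of Proposition 1, part 1, are unchanged. We now have $s\le\bar s:=2b/(1-\delta)$. Let $s_\dagger$ be the supremum of $s$ over sequences ending in $\dagger$. At these sequences $r=0$, so (5) gives $s_\dagger\le\delta(s_\dagger+\varepsilon\bar s)$. Hence, at a barrier or at a sequence ending in $\dagger$,
$$\hat s\le\delta(s_\dagger+2\varepsilon\bar s)\le\frac{3\varepsilon\bar s}{1-\delta}.$$
Choose $\varepsilon$ so small that this is less than $c_0$.

A nonsilent equilibrium at a cost $c\ge c_0$ yields an eventually live infinite sequence. This sequence has finitely many barriers and finitely many symbols $\dagger$ and $*$. Its part after the last $*$, or all of it if there is none, is a proper path by Lemma 3. So the program does not halt, and the reduction is preserved.

*Part 2.* By a classical construction of Kleene, there is an infinite decidable binary tree with no computable infinite branch (see [16]). Let the program extend a binary word one letter at a time using choose, and halt when the word leaves the tree. Its infinite runs correspond to the infinite branches. By König's lemma there is such a run, and none is computable. Take $R\ge2\bar m$ and apply parts 1 and 3 of Proposition 1. ∎

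### Proof of Theorem 3

*Part 1.* Let $\tau>0$ be the least entry of $P$. Every updated belief has all entries at least $\tau$. By Birkhoff's contraction theorem [17, Ch. 3], a matrix with entries in $[\tau,1]$ multiplies Hilbert distances by at most $1-\tau$. Applying this to the rows of $P$ on which $y$ is possible gives
$$d(\mu M_y,\mu'M_y)\le(1-\tau)\,d(\mu,\mu')$$
for positive $\mu,\mu'$ and $M_y\ne0$.

Choose a finite grid of positive rational beliefs that is $\eta$-dense, for $d$, among the beliefs with entries at least $\tau$. Start at $\pi$, and round each update to a nearest grid point by a fixed rule. This defines a finite Markov model, in which observation probabilities and gains are computed from the rounded belief. The same words have positive probability in both models.

After every nonempty word, the true and rounded beliefs are within distance $\eta/\tau$. Put $\gamma=e^{\eta/\tau}-1$. The two laws of the next observation differ by at most $\gamma$ in $\ell_1$. By (2), the gains differ by at most $\gamma L$.

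Sustainability at a word $w\in T$ of positive probability says that
$$\mathbb E\Big[\sum_{j\ge1}\delta^j\,\mathbf 1_{\{wu_j\in T\}}\,(r^n_j-c)\ \Big|\ w\Big]-c\ge0,\tag{11}$$
where $u_j$ lists the next $j$ observation pairs and $r^n_j$ is the gain at the belief after $wu_j$. The two laws of $u_j$ differ by at most $j\gamma$. For $0\le c\le L$, the left sides of (11) in the two models therefore differ by at most
$$\sum_{j\ge1}\delta^j(j+1)\gamma L\le\vartheta:=\frac{\gamma L}{(1-\delta)^2}.$$
Lowering $c$ by $\vartheta$ raises the left side of (11) by at least $\vartheta$. So a plan sustainable in one model at a cost $c\ge\vartheta$ is sustainable in the other at $c-\vartheta$. The two thresholds differ by at most $\vartheta$.

The proof of Lemma 1, part 1, applies to the finite model. Its threshold is thus attained by a plan that continues while the rounded belief stays in some subset of the finite state set. For each subset, the largest sustainable cost is a minimum of finitely many computable ratios of discounted sums. So this threshold is computable.

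The optimal plan of the finite model is recognized by a finite automaton. In the true model it is sustainable at every positive cost up to $c^*(\pi)-2\vartheta$. Letting $\eta\to0$ proves both claims.

*Part 2.* We use a theorem of Claus [7], in the form of [8, Theorem 5]. Given five positive rational stochastic $9\times9$ matrices $\Psi_1,\dots,\Psi_5$, it is undecidable whether some product $\Psi_h$ has $\Psi_h(2,1)>1/9$. Define
$$v(\xi)=\tfrac19-\mathbf 1_{\{\xi=1\}},\qquad a(h)=(\Psi_hv)(2).$$
Then $|a|\le1$, and it is undecidable whether $a(h)\ge0$ for all words $h$.

Use the form of state and the sensors of Section IV-C, with $b=2$ and the following dynamics. The letters $E_t$ are independent and uniform on $\{1,\dots,5\}$. We set $\xi_0=2$, $F_0=1$ and $\xi_{t+1}\sim\Psi_{E_t}(\xi_t,\cdot)$. With $\eta=(1-\delta)/100$, let
$$\mathbb P(F_{t+1}=1\mid X_t)=\tfrac12\big[1+\eta\,(v-\delta\Psi_{E_t}v)(\xi_t)\big].$$
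All entries of $P$ are positive. The joint observation is uniform on $80$ values, independently of the past observations. Take $c=\delta$. As in (3),
$$r(he)=1+\eta\big(a(h)-\delta a(he)\big)>c.$$

Under perpetual sharing, the value at $he$ is $1+\eta a(h)$, because this bounded function solves the one-step recursion. For perpetual sharing, the left side of (11) at a word with letters $h$ is therefore $\delta\eta\,a(h)$. So perpetual sharing is sustainable exactly when $a\ge0$ everywhere.

Any other plan omits a one-step extension, of positive probability, of some word that it contains. All net gains $r-c$ are positive, so at that word the left side of (11) is at most
$$\delta\eta-\frac{\delta(1-\eta)}{80}<0.$$
By Lemma 1, $\pi\in\Pi^*(c)$ if and only if $a(h)\ge0$ for all $h$. ∎
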